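\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\title{Satisfiable instances that force nearly exhaustive search\\ by GUC and by drunken DPLL algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\n}[1]{\overline{#1}}
\newcommand{\All}{\mathrm{All}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
For every $k\ge4$ we construct uniquely satisfiable $k$-CNF formulas with $N$ variables and $O_k(N)$ clauses on which the backtracking algorithms GUC and Randomized GUC, run without restarts, make $2^{(1-2^{-\Omega(k)})N}$ choices with high probability. This is optimal up to the constant in $\Omega(k)$. For large $k$ we also prove a bound of $2^{(1-O(\log^2k/k))N}$ for DPLL algorithms that select variables arbitrarily and values at random. This second bound allows restarts on a fixed schedule, and resolvents and autarkies of size up to a certain fraction of $N$.
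\end{abstract}

\section{Introduction}
A DPLL-type algorithm \cite{DP,DLL} solves SAT by backtracking. It simplifies the formula, selects a literal, and tries first this literal and then its negation. On unsatisfiable inputs its running time is at least the size of a tree-like resolution refutation. On satisfiable inputs a lucky first branch may end the search at once, so lower bounds have to take the heuristic into account. If an algorithm needs $2^{(1-\sigma)N}$ steps on formulas with $N$ variables, we call $\sigma$ its \emph{savings}.

Nikolenko \cite{Nik} studied two algorithms that split on a random variable of a shortest clause: GUC \cite{CF} and Randomized GUC. For $k\ge4$ he gave satisfiable formulas in $k$-CNF on which they make about $2^{\frac{c}{1+c}N}$ and $2^{\frac{2c}{2+3c}N}$ choices, respectively. The constant $c$ is stated there as $O(k^{-1/8})$, and even $c=1$ would give only $2^{N/2}$ and $2^{2N/5}$. His second family has quadratic size. He asked for formulas of linear size, and for bounds that survive further simplification rules.

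Exponential bounds on satisfiable formulas were later proved for random formulas \cite{ABM}, for myopic and drunken algorithms \cite{AHI,CEMT,Its}, for drunken clause learning without restarts \cite{LFVPG}, and for heuristics with small memory \cite{Gae}. To our knowledge, none of these bounds is close to $2^N$. Bounds close to $2^N$ are known for unsatisfiable $k$-CNF, with savings $O(k^{-1/8})$ \cite{PI}, $\tilde O(k^{-1/4})$ \cite{BI} and $\tilde O(k^{-1/3})$ \cite{BT16}. For the algorithm PPSZ, which does not backtrack, there are satisfiable formulas with savings $O(1/k)$ or $O(\log k/k)$, depending on the inference rule \cite{PST}. See also \cite{Phase} for search in a fixed order of variables. Every unsatisfiable $k$-CNF has a tree-like refutation of size $2^{(1-\Omega(1/k))N}$ (see \cite{BT16,BT17}). Hence no lower bound on refutation size can push the savings below the order $1/k$.

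We show that the worst-case savings of GUC and Randomized GUC on satisfiable $k$-CNF are exponentially smaller, namely $2^{-\Theta(k)}$ (Theorem~\ref{main}). The lower bound concerns a single run and holds with probability $1-2^{-\Omega_k(N)}$. The formulas have linear size and one satisfying assignment. Misleading a heuristic with a gadget is an idea found in \cite{Nik,Vin}. Our formulas, however, contain nothing that is hard to refute. They use the preference for short clauses to make the algorithm enumerate almost all assignments.

Our second result gives savings $O(\log^2k/k)$, for large $k$, for all drunken algorithms, including Randomized GUC (Theorem~\ref{drunk}). It allows restarts on a fixed schedule. It also allows the resolution rule and the black-and-white literals principle, which are the two rules named in \cite{Nik}. The resolvents, and the sets of variables removed in one step, must have size at most a threshold of order $N\log^2k/k$.

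Section 2 fixes notation, and Section 3 constructs the main gadget. The two lower bounds are proved in Sections 4 and 5. Section 6 lists what remains open.

\section{Preliminaries}
Clauses and partial assignments are sets of literals without complementary pairs, and a formula is a set of clauses. It is in \emph{$k$-CNF} if every clause has at most $k$ literals. For a clause $C$, the assignment $\n C$ consists of the negations of its literals. The formula $F[I]$ is obtained from $F$ by deleting the clauses satisfied by $I$ and the literals falsified by $I$. We say that $I$ \emph{satisfies} $F$ if $F[I]$ has no clauses. A \emph{solution} is a satisfying total assignment. A literal is \emph{pure} if it occurs and its negation does not. Constants in $O_k$ and $\Omega_k$ may depend on $k$.

For formulas $A$ and $B$ on disjoint sets of variables, put $A\vee B=\{C\cup C'\mid C\in A,\ C'\in B\}$. Then $(A\vee B)[I]=A[I]\vee B[I]$. Let $\All(S)$ consist of all $2^{|S|}$ clauses whose set of variables is exactly $S$. No assignment satisfies $\All(S)$, because restricting it gives $\All(S')$, where $S'$ is the unassigned part of $S$.

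\begin{figure}[h]
\fbox{\parbox{12cm}{
{\bf Selecting the next literal}
\begin{enumerate}
\item If there are unit clauses, take the literal of a random one.
\item Otherwise, if there are pure literals, take a random one.
\item Otherwise draw a shortest clause $C$. GUC takes a random literal of $C$, and Randomized GUC takes a random literal of $C\cup\n C$.
\end{enumerate}}}
\caption{The two algorithms of \cite{Nik}. All draws are uniform.}\label{alg}
\end{figure}

Both algorithms of Fig.~\ref{alg} set the selected literal to true. On a contradiction they return to the latest selection of type 3 that has not been reversed, and reverse it. As in \cite{Nik}, each setting of a variable is a \emph{choice}, and we count the choices made until the formula is satisfied.

We use the Chernoff--Hoeffding bounds and the Lov\'asz Local Lemma \cite{AS}. The latter says that if each of finitely many events has probability at most $p$ and is mutually independent of all but at most $d$ of the others, and $ep(d+1)\le1$, then with positive probability none of them occurs.

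\section{Decoy formulas}
Let $D$ be a formula on $n_0$ variables and let $z$ be a total assignment. The \emph{descent towards $z$} starts with $I=\emptyset$. It repeatedly draws a uniformly random shortest clause of $D[I]$, draws a uniformly random variable of that clause, and gives the variable its value in $z$. It stops when $D[I]$ has no clauses or contains the empty clause. Its \emph{loss} is the number of variables left unassigned.

We call $D$ an \emph{$(\alpha,\beta)$-decoy} if it has at least $2^{(1-\alpha)n_0}$ solutions and the descent towards a uniformly random solution has expected loss at most $\beta n_0$. For example, the usual CNF of $x_1\oplus\dots\oplus x_h=0$ is a $(1/h,0)$-decoy. We shall build a decoy in $h$-CNF with $\alpha,\beta\le2^{-\Omega(h)}$.

The difficulty is that a variable is lost if all its clauses become satisfied before it is drawn. Our formula makes the descent keep a short list of the old variables that have escaped so far, and offer them again. The list is stored in the position of a partly assigned set of variables, called a marker. Clauses that use this marker are shorter than their competitors, so the descent can read the list.

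\paragraph{Lifetimes.}
We use the standard embedding of a random process in continuous time. Give every variable $x$ an independent \emph{lifetime} $\xi_x$ with $\Pr[\xi_x>\tau]=16^{-\tau}$, and an \emph{exposure}, initially $0$. After a clause is drawn, the exposures of its variables grow at unit speed until one of them reaches its lifetime. That variable is assigned, and the next clause is drawn. Exponential distributions are memoryless, so given the past the assigned variable is uniform in the clause. Thus this process is the descent. In the analysis $z$ is uniform among \emph{all} total assignments and independent of the lifetimes.

\paragraph{Fuses.}
Let $c$ be a set of $b$ variables, and let $\theta>0$ be a constant such that $d=16^{-\theta}b$ is an integer. Some set $B\subseteq\{0,1\}^c$ of at most $2b\,2^{b-d}$ points meets every subcube of dimension $d$. Indeed, that many random points miss a given subcube with probability at most $e^{-2b}$, and there are at most $3^b$ subcubes.

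The \emph{fuse of level $\theta$} on $c$ is the formula $\Phi(c)$ that has, for each point of $B$, the clause of length $b$ excluding this point. A fuse is \emph{burnt} if the current assignment satisfies it, and \emph{intact} otherwise. It is intact whenever at least $d$ of its variables are unassigned.

While a fuse is in use, its unassigned variables will always be exposed together. So we may speak of the exposure $\tau$ of $c$, at which the unassigned part of $c$ is $c(\tau)=\{x\in c\mid\xi_x>\tau\}$. With probability $1-2^{-\Omega(b)}$ we have $|c(\theta-0.01)|\ge d$ and $|c(\theta+0.01)|\le0.99d$. Given such lifetimes, $z$ agrees with a point of $B$ outside $c(\theta+0.01)$ with probability at most $2b\,2^{-0.01d}$. Hence, with probability $1-2^{-\Omega(b)}$,
\begin{equation}\label{fuse}
\Phi(c)\text{ is intact at exposure }\theta-0.01\text{ and burnt at exposure }\theta+0.01.
\end{equation}

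\paragraph{The formula.}
Let $M$ and $K$ be absolute integer constants, to be fixed below, with $2^{14}\mid M$. For a large even $m$ put
$$\ell=Mm,\qquad Z=2^{3m/2},\qquad R=2^{2m}.$$
The variables form disjoint \emph{blocks} $X_1,\dots,X_{R+2Z}$. The block $X_r$ is the disjoint union of
\begin{itemize}
\item three \emph{clocks} $f_{3r-2},f_{3r-1},f_{3r}$, each with $16\ell$ variables and a fuse of level $1$;
\item two \emph{markers}, each with $\ell$ variables and a fuse of level $3.5$;
\item a \emph{pad} $p_r$ with $\ell/2$ variables.
\end{itemize}
Thus $|X_r|<51\ell$. Blocks and clocks with nonpositive indices are empty.

There are $R$ \emph{rounds}. The \emph{pool} $P_r$ of round $r$ consists of the $2Z$ markers of $X_{r+2},X_{r+4},\dots,X_{r+2Z}$, and $P_0=\emptyset$. Consecutive pools are disjoint.

The \emph{age} of $x\in X_i$ in round $r$ is $a_r(x)=r-1-i$. A \emph{list} for round $r$ is a subset of $X_1\cup\dots\cup X_{r-K-1}$ whose ages sum to at most $m$. All these ages are at least $K\ge1$, so a list has at most $m$ elements. Let $\mathcal L_r$ be the set of lists. For every $r$ and every $c\in P_r$ choose a \emph{label} $\lambda_r(c)\in\mathcal L_r$, uniformly and independently.

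Round $r$ uses three formulas. They will respectively write a new list, offer its variables, and erase the old list:
\begin{align*}
H_{3r-2}&=\bigcup_{c\in P_{r-1},\ c'\in P_r}\Phi(c)\vee\Phi(c')\vee\All\bigl(W_r(c,c')\bigr),\\
H_{3r-1}&=\bigcup_{c'\in P_r}\Phi(c')\vee\All\bigl(\lambda_r(c')\bigr),\\
H_{3r}&=\All(p_r)\cup\bigcup_{c\in P_{r-1}}\Phi(c).
\end{align*}
Here
$$W_r(c,c')=\bigl(\lambda_{r-1}(c)\cup X_{r-K-1}\bigr)\setminus\lambda_r(c')$$
is the set of variables that would be dropped. As an exception, $H_1=\bigcup_{c'\in P_1}\Phi(c')$. For $t\in\{3r-2,3r-1,3r\}$ put
$$D_t=\Phi(f_t)\vee\All(f_{t-1}\cup X_{r-K}\cup\dots\cup X_{r-1})\vee H_t.$$
The three parts have disjoint sets of variables. Our formula is $D=D_1\cup\dots\cup D_{3R}$. Its clauses have at most $(51K+86)\ell$ literals.

\paragraph{Typical lifetimes.}
Let $Q_r$ be the set of $x\in X_1\cup\dots\cup X_{r-K-1}$ with $\xi_x>0.99\,a_r(x)$. We need the following conditions, for every clock, marker and round.
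\begin{enumerate}
\item[(C1)] Every fuse satisfies (\ref{fuse}).
\item[(C2)] In every clock and marker, some lifetime is below $0.01$, and at most one eighth of the lifetimes exceed $0.8$.
\item[(C3)] At most $\ell$ variables $x\in X_1\cup\dots\cup X_{r-2}$ have $\xi_x>2a_r(x)$.
\item[(C4)] $Q_r\in\mathcal L_r$.
\end{enumerate}
We have $16^{-0.8}<1/8$, and the expected count in (C3) is at most $51\ell/255$. So each instance of (C1)--(C3) fails with probability $2^{-\Omega(\ell)}$, with a constant independent of $M$ and $K$. Fix $M$ so that this is at most $2^{-3m}$. Then fix $K$ so that
$$\exp\Bigl(51\ell\sum_{a\ge K}0.6^a\Bigr)\le2^{0.1m}.$$
With products over $x\in X_1\cup\dots\cup X_{r-K-1}$, we get
\begin{align*}
|\mathcal L_r|&\le2^m\prod_x\bigl(1+2^{-a_r(x)}\bigr)\le2^{1.1m},\\
\Pr[Q_r\notin\mathcal L_r]&\le8^{-m}\prod_x\bigl(1+(8\cdot16^{-0.99})^{a_r(x)}\bigr)\le2^{-2.9m}.
\end{align*}
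The second line is Markov's inequality for $8$ raised to the total age of $Q_r$. There are $O(R)$ instances of the conditions, so all of them hold with probability $1-O(2^{-0.9m})$.

\paragraph{The scheduled descent.}
We first study a simpler process. For $t=1,\dots,3R$ in turn, it draws shortest clauses from $D_t[I]$ alone until $D_t$ is satisfied, and it aborts if it meets an empty clause. Call the $t$-th part \emph{phase $t$}.

Assume (C1)--(C4). The clock $f_t$ is unexposed before phase $t$ and exposed throughout it. Hence the phase lasts between $0.99$ and $1.01$, provided that $H_t$ is not satisfied earlier. The $H_t$-part of each drawn clause is a shortest clause of $H_t[I]$. Write $u(S)$ for the number of unassigned variables in $S$, and call $S$ \emph{untouched} if $u(S)=|S|$. By (C2), an untouched marker has exposure below $0.01$.

We show that, barring two unlikely mishaps per round, round $r$ selects one marker $c_r\in P_r$, and the following statements hold at the start of round $r$.
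\begin{enumerate}
\item[(a)] All markers of $X_{r+1},X_{r+2},\dots$ other than $c_1,\dots,c_{r-1}$ are untouched. The fuses of $c_1,\dots,c_{r-2}$ are burnt, and $c_{r-1}$ has exposure between $1.88$ and $2.03$.
\item[(b)] The list $\lambda_{r-1}(c_{r-1})$ contains all unassigned variables of $X_1\cup\dots\cup X_{r-K-2}$.
\item[(c)] Each unassigned $x\in X_1\cup\dots\cup X_{r-1}$ has exposure at least $0.99\,a_r(x)$.
\end{enumerate}
For $r=1$ they hold trivially, and all mentions of $c_0$ and $W_1$ are to be ignored. Suppose that they hold for $r$.

\emph{Writing.} Every marker of $P_r$ is untouched or has a burnt fuse. Only the rounds $r-2,r-4,\dots,r-2(Z-1)$ can have selected a marker of $P_r$, so at least $Z$ of these markers are untouched. The first mishap is that none of the untouched ones has the label $Q_r$. The labelling $\lambda_r$ is independent of $z$, of the lifetimes and of the earlier phases. So this mishap has probability at most $\exp(-Z/|\mathcal L_r|)\le\exp(-2^{0.4m})$.

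A pair $(c,c')$ with intact fuses contributes to $H_{3r-2}[I]$ clauses of length
$$u(c)+u(c')+u\bigl(W_r(c,c')\bigr).$$
The first term is at most $\ell/8$ for $c=c_{r-1}$ and equals $\ell$ otherwise. The second term equals $\ell$ until this phase assigns a variable of $P_r$. The third term is $0$ when $\lambda_r(c')=Q_r$, because by (c) the set $Q_r$ contains all unassigned variables of $X_1\cup\dots\cup X_{r-K-1}$. So the drawn clauses come from pairs with $c=c_{r-1}$ and $u(W_r(c,c'))=0$.

Let $c_r$ be the marker of $P_r$ in which this phase first assigns a variable. From that moment $(c_{r-1},c_r)$ is the only pair of minimum length. The second mishap is that time $0.1$ passes before this moment. Until that moment every drawn clause contains an untouched marker of $P_r$, so by memorylessness the probability is at most $16^{-0.1\ell}\le2^{-3m}$. This estimate is conditioned only on a past in which each marker of $P_r$ is untouched or burnt, and not on (C1)--(C4).

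Both fuses stay intact during the phase. At its end $c_r$ has exposure in $[0.89,1.02]$, and $c_{r-1}$ has exposure in $[2.87,3.04]$. Since $u(W_r(c_{r-1},c_r))=0$, statement (b) holds for $r+1$.

\emph{Offering.} The clauses of $H_{3r-1}[I]$ that come from $c_r$ have length at most $\ell/8+m<\ell$, and all others have length at least $\ell$. So $c_r$ and the unassigned variables of $\lambda_r(c_r)$ are exposed throughout the phase. The exposure of $c_r$ ends in $[1.88,2.03]$, with the fuse intact. The blocks $X_{r-K},\dots,X_{r-1}$ are exposed as well, which gives (c) for $r+1$.

\emph{Erasing.} In $H_{3r}[I]$ the clauses from $c_{r-1}$ have length at most $\ell/8$. Those from the pad have length $\ell/2$, and the others have length $\ell$. So $c_{r-1}$ is exposed until its fuse burns. This happens within the phase, since $2.87+0.99>3.51$. The rest of the phase uses the pad. This gives (a) for $r+1$ and completes the induction.

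\paragraph{The real descent follows the schedule.}
Assume (C1)--(C4) and no mishaps, and consider any moment of phase $t$ in round $r$. The formulas $D_{t'}$ with $t'<t$ are satisfied. For $t'>t$, each clause of $D_{t'}[I]$ has length at least
$$u(f_{t'-1})+u(f_{t'})\ge u(f_t)+16\ell.$$
Apart from the variables of $f_t$, a shortest clause of $D_t[I]$ contains
\begin{itemize}
\item at most $8\ell$ variables from $f_{t-1}$ and the clocks of $X_{r-1}$, by (C2);
\item at most $2.5\ell$ other variables of $X_{r-1}$;
\item at most $\ell$ variables of $X_{r-K}\cup\dots\cup X_{r-2}$, by (C3), since each such $x$ has been exposed for at least $3a_r(x)$ full phases;
\item at most $2\ell$ variables from $H_t$.
\end{itemize}
Its length is therefore at most $u(f_t)+13.5\ell$. Thus $D[I]$ and $D_t[I]$ have the same shortest clauses at every moment. With the same random draws, the real and the scheduled descents coincide.

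Consequently, with probability $1-O(2^{-0.9m})$ the descent satisfies $D$, so that $z$ is a solution, and all unassigned variables lie in $\lambda_R(c_R)$ or in the last $2Z+K+1$ blocks. These make up a fraction $O(2^{-m/2})$ of the variables. By averaging, we can fix labels for which the same probability bound holds.

At least half of all assignments are then solutions, so we may take $\alpha=1/n_0\le2^{-2m}$. Conditioning on $z$ being a solution at most doubles the probability of failure, so $\beta=O(2^{-m/2})$. Given $h$, take the largest even $m$ with $(51K+86)Mm\le h$. We obtain

\begin{thm}\label{decoy}
There is an absolute constant $\gamma_0>0$ such that for every sufficiently large $h$ there is a $(2^{-\gamma_0h},2^{-\gamma_0h})$-decoy in $h$-CNF.
\end{thm}

\section{Hard formulas for GUC and Randomized GUC}
Fix $k\ge4$ and an $(\alpha,\beta)$-decoy $D$ in $(k-2)$-CNF with $n_0$ variables. Put $n=N-k+1$. Let $D^*$ be the formula on $x_1,\dots,x_n$ that consists of $\lfloor n/n_0\rfloor$ copies of $D$ on disjoint sets of variables. Its set $\Sigma$ of solutions has at least $2^{(1-\alpha)n}$ elements.

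We hide one solution $z=\{l_1,\dots,l_n\}\in\Sigma$ in longer clauses. Take new variables $g_1,\dots,g_{k-1}$, and let $G$ be $\All(\{g_1,\dots,g_{k-1}\})$ without the clause $g_1\vee\dots\vee g_{k-1}$. Define
$$F_z=D^*\wedge G\wedge\bigwedge_{i=1}^n\bigl[(l_i\vee g_1\vee\dots\vee g_{k-1})\wedge(\n{l_i}\vee\n{g_1}\vee\dots\vee\n{g_{k-1}})\bigr].$$
This is a $k$-CNF with $N$ variables and $O_k(N)$ clauses. The formula $G$ makes every $g_j$ false, and then every $l_i$ must be true. So $F_z$ has exactly one solution.

While no $g_j$ is assigned, there are no pure literals, and all clauses outside $D^*$ have at least $k-1$ literals. Therefore, until $D^*$ is satisfied, either algorithm acts exactly as it would on $D^*$ alone without the pure literal rule.

Let $\mathcal T$ be the random search tree obtained on $D^*$ in this way, if the algorithm also backtracks whenever $D^*$ is satisfied. Its distribution does not depend on $z$. Call the leaves that satisfy $D^*$ \emph{open}. Every member of $\Sigma$ extends exactly one open leaf. On $F_z$ the algorithm visits the open leaves in order until it comes to the one extended by $z$, and it makes at least one choice at each of them.

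Now let $z\in\Sigma$ be uniform and independent of $\mathcal T$. The path to its leaf is the descent towards $z$ in $D^*$. Among the first $T$ open leaves, those with at most $\Lambda$ unassigned variables are extended by at most $T2^\Lambda$ members of $\Sigma$. Hence
\begin{equation}\label{count}
\Pr[\text{at most $T$ choices}]\le\frac{T\,2^\Lambda}{|\Sigma|}+\Pr[\text{loss}>\Lambda].
\end{equation}

The parts of $z$ in different copies of $D$ are independent uniform solutions. Given the copy that a drawn clause belongs to, the clause is uniform among the shortest clauses of this copy. So the descent in $D^*$ interleaves independent descents in the copies, and runs each to its end. Apart from fewer than $n_0$ unused variables, its loss is a sum of independent terms in $[0,n_0]$, each of mean at most $\beta n_0$.

Fix $\eta>0$, and put $\Lambda=(\beta+\eta/2)n$ and $T=\lfloor2^{(1-\alpha-\beta-\eta)N}\rfloor$. The first term in (\ref{count}) is exponentially small in $N$, and so is the second, by Hoeffding's inequality. We add the bounds for the two algorithms and average over $z$. This yields one formula $F_z$ on which both algorithms make more than $T$ choices, except with exponentially small probability.

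For large $k$, Theorem~\ref{decoy} lets us take $\alpha+\beta+\eta=3\cdot2^{-\gamma_0(k-2)}$. For every $k\ge4$, the parity decoy gives $\frac1{k-2}+\eta$. After decreasing the constant $\gamma$ below, this also covers the finitely many remaining values of $k$.

A matching upper bound follows from the classical argument of Monien and Speckenmeyer \cite{MS}. Consider the search tree on any $k$-CNF, with one edge for each choice. From any node, at each selection of type 3 follow the branch that falsifies a literal of the drawn clause. The minimum clause length drops every time, so within $k-1$ steps we meet a node with at most one child. Thus every node has at most $2^k-1$ descendants at distance $k$, and the tree has $O_k((2^k-1)^{N/k})$ nodes. Since $\log_2(2^k-1)\le k-2^{-k}$, we arrive at our main result.

\begin{thm}\label{main}
There is an absolute constant $\gamma>0$ with the following property. For every $k\ge4$ and all sufficiently large $N$ there is a formula in $k$-CNF with $N$ variables, $O_k(N)$ clauses and exactly one solution, on which each of GUC and Randomized GUC makes at least
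$$2^{(1-2^{-\gamma k})N}$$
choices with probability $1-2^{-\Omega_k(N)}$. The statement remains true with any fixed number greater than $1/(k-2)$ in place of $2^{-\gamma k}$. On the other hand, on every formula in $k$-CNF with $N$ variables both algorithms make $O_k\bigl(2^{(1-2^{-k}/k)N}\bigr)$ choices.
\end{thm}

\section{Hard formulas for drunken algorithms}
The formulas $F_z$ are easy for an algorithm that looks at $g_1,\dots,g_{k-1}$ first. We now let the variable be selected in any way. Let $k$ be sufficiently large, let $N$ be sufficiently large in terms of $k$, and put
$$t=\lceil6\log_2k\rceil,\qquad w=\Bigl\lceil\frac{10N\ln k}{k}\Bigr\rceil,\qquad s=(t+3)w=\Theta\Bigl(\frac{N\log^2k}{k}\Bigr).$$

A recursive call holds a formula $G$ and a set $U$ of remaining variables. It may apply the following rules any finite number of times.
\begin{enumerate}
\item[(R1)] Satisfy a unit clause, and remove its variable from $U$.
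\item[(R2)] Add a resolvent of two clauses, if it has at most $s$ literals.
\item[(R3)] Remove a set $E$ of at most $s$ variables from $U$, and delete clauses so that the rest avoids $E$ and is equivalent to $\exists E\,G$.
\end{enumerate}
These rules cover subsumption and pure literals. They cover elimination of a variable by resolution when the resolvents have at most $s$ literals. They also cover every autarky on at most $s$ variables, an autarky being an assignment that satisfies all clauses it touches. The black-and-white literals principle \cite{Hir} applies an autarky.

The call answers if $G$ has no clauses or contains the empty clause. Otherwise it \emph{splits} on a variable of $U$, and tries the second value if the first one fails. Following \cite{AHI}, we call the algorithm \emph{drunken} if the first value is given by a fresh fair coin. All its other decisions are arbitrary and need not be efficiently computable.

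\paragraph{The formula.}
A \emph{constraint} consists of a set of $k$ variables, called its \emph{scope}, and a set of forbidden assignments to them.

\begin{lem}\label{system}
There is a system of $k^6N$ constraints on $N$ variables such that
\begin{enumerate}
\item[(P1)] each constraint forbids at most a fraction $k^{-4}$ of every subcube of $\{0,1\}^k$ of dimension at least $t$;
\item[(P2)] the scopes of any $w$ constraints miss fewer than $w$ variables;
\item[(P3)] the only solution is the all-false assignment.
\end{enumerate}
\end{lem}
\begin{proof}
Put each point of $\{0,1\}^k$ into a set $B$ independently with probability $k^{-5}$. A subcube of dimension $t$ receives at least $k^{-4}2^t/2$ points with probability at most $(2e/k)^{k^2/2}$, and there are at most $3^k$ subcubes. So we can fix a set $B$ of density at least $k^{-5}/2$ for which this never happens.

For each variable $x$ create $k^6$ independent constraints. The scope of each consists of $x$ and $k-1$ other random variables. It forbids all vectors of weight one and all nonzero vectors of a uniformly random translate of $B$. Since $k\le k^{-4}2^t/2$, property (P1) holds in dimension $t$, and by averaging in all higher dimensions.

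A scope misses $w$ given variables with probability at most $(1-w/N)^{k-1}\le k^{-9}$. So (P2) fails with probability at most $\binom{k^6N}{w}\binom Nw k^{-9w}\le k^{-w}$.

Consider an assignment with $r\ge1$ true variables. It satisfies a constraint created for one of these variables with probability at most $\min(kr/N,\,1-k^{-5}/2)$. The expected number of solutions of weight $r$ is therefore at most
$$\Bigl(\frac{eN}{r}\cdot\frac{kr}{N}\cdot(1-k^{-5}/2)^{k^6-1}\Bigr)^r\le4^{-r}.$$
Hence (P3) fails with probability at most $1/3$.
\end{proof}

Let $F$ have one clause for each forbidden assignment of each constraint. It is a $k$-CNF with $O_k(N)$ clauses.

Call an assignment $I$ \emph{good} if, for every set of at most $w$ constraints, some extension of $I$ satisfies them all. Call it \emph{bad} otherwise. Subsets of good assignments are good, and so is every set of negative literals. Such families are a standard tool for resolution width \cite{AD}. The next lemma is a closure argument in the manner of \cite{AHI}, with the Local Lemma in place of boundary expansion.

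\begin{lem}\label{closure}
Let $|I|\le N-s$, and let $Y$ be a set of at most $2w$ constraints. There are $Y_0\subseteq Y$ with $|Y_0|<w$, and a set $V$ of at most $(t+1)w$ unassigned variables including all those of $Y_0$, with the following property. Every extension of $I$ to $V$ that satisfies $Y_0$ extends to a solution of $Y$, even if the value of one more variable is prescribed.
\end{lem}
\begin{proof}
Start with $Y_0=\emptyset$, and let $V$ consist of the unassigned variables that occur in more than $k^2$ constraints of $Y$. There are at most $2w/k\le w$ of them. While some constraint of $Y\setminus Y_0$ has at most $t$ unassigned variables outside $V$, add it to $Y_0$ and add these variables to $V$. If $|Y_0|$ reached $w$, its scopes would miss at least $s-(t+1)w=2w$ variables, contrary to (P2).

Now assign $V$ and at most one more variable. Each constraint of $Y\setminus Y_0$ keeps at least $t$ free variables, and shares free variables with at most $k^3$ other constraints of $Y$. By (P1), a random completion violates it with probability at most $k^{-4}$. The Local Lemma gives the required solution.
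\end{proof}

In a good assignment listed as $l_1,l_2,\dots$, call $l_i$ \emph{determined} if $\{l_1,\dots,l_{i-1},\n{l_i}\}$ is bad. The device of unassigning all such literals at once, used below, appears in \cite{PST}.

\begin{lem}\label{good}
Let $I$ be good.
\begin{enumerate}
\item[(i)] If $|I|\le N-s$ and $x$ is unassigned, then $I\cup\{x\}$ or $I\cup\{\n x\}$ is good.
\item[(ii)] In any listing of $I$, fewer than $s$ literals are determined.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Otherwise some set $Y$ of at most $2w$ constraints has no solution extending $I$. But $I$ extends to a solution of $Y_0$, and hence, by Lemma~\ref{closure}, to a solution of $Y$.

(ii) Suppose the contrary, and delete all determined literals from $I$. The rest is a good assignment $J$ with $|J|\le N-s$. We show by induction on $j$ that $J$ and some set of at most $w$ constraints together imply the first $j$ determined literals.

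For the step, add at most $w$ constraints witnessing that the next such literal is determined. The resulting set $Y$, together with $J$, implies the first $j+1$ of them. Apply Lemma~\ref{closure} to $J$ and $Y$. Since $J$ is good, it has extensions to $V$ that satisfy $Y_0$. Each of them extends to a solution of $Y$, with either value of any one further variable. So the $j+1$ literals have their variables in $V$, and they follow from $J$ and $Y_0$. This completes the step. It also shows that $j+1\le|V|<s$, which is absurd when $j+1=s$.
\end{proof}

\paragraph{Wrong branches are expensive.}
Run the algorithm on $F$. Let $I$ list the literals set on the current path by splittings and by (R1). As long as $|I|\le N-2s$,
\begin{equation}\label{inv}
I\cup\n C\text{ is bad for every clause $C$ of the current formula.}
\end{equation}
This holds initially, and it is preserved when a variable is assigned or a clause is deleted. Let $C$ be a resolvent on $x$ added by (R2). If $I\cup\n C$ were good, Lemma~\ref{good}(i) would extend it to $x$, contradicting (\ref{inv}) for one of the premises.

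In particular, if $I$ is good and $|I|\le N-2s$, then there is no empty clause. Moreover, (R1) then adds a determined literal and keeps $I$ good.

Consider a call that starts with a good assignment $I_0$, where $|I_0|\le N-3s$, and with an unsatisfiable formula. We count its splittings as in the Prover--Delayer game of \cite{PI}. Every path through good assignments in its recursion tree can be continued until $|I|=N-2s$. By Lemma~\ref{good}(ii), at least $N-|I_0|-3s$ of the new literals on the path are not determined. Each of those comes from a splitting with two good branches. Since this holds for every such path, the call makes at least
\begin{equation}\label{cost}
2^{N-|I_0|-3s}-1
\end{equation}
splittings.

\paragraph{The right branch is long.}
The \emph{right path} is the one on which all literals of $I$ are negative. The rules preserve the fact that, on this path, the current formula has exactly one solution over $U$, the all-false one. All branches leaving the path are unsatisfiable.

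We claim that while $|I|\le N-3s$ on the right path, (R3) has removed fewer than $s$ variables in total. Consider the first moment when this fails. Fewer than $2s$ variables have been removed, so $|U|>s$. List $I$ and then the negative literals of $U$. By Lemma~\ref{good}(ii), one of the latter is not determined. Reverse it and discard the literals after it, which gives a good assignment. Extend this assignment to all of $U$ by Lemma~\ref{good}(i), which applies because at least $s$ removed variables stay unassigned. By (\ref{inv}) the result is a second solution of the current formula, a contradiction.

So $U\ne\emptyset$ while $|I|\le N-3s$. Since the solution is unique, the formula still has clauses, and the algorithm cannot stop there.

Let $T\ge1$ be an integer, and put $d=N-3s-\lceil\log_2(T+1)\rceil$. We may assume $d>s$, since otherwise the bound below is trivial. Among the first $d$ literals of the right path, at least $d-s$ are not determined. Each of them comes from a splitting whose other branch is good and unsatisfiable. By (\ref{cost}), entering that branch costs at least $T$ further splittings. Whether a splitting is of this kind is settled before its coin is tossed. So the algorithm avoids all these branches with probability at most $2^{-(d-s)}\le2T\,2^{4s-N}$.

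This bound is linear in $T$. It can therefore be summed over runs that each start again from $F$, and we obtain

\begin{thm}\label{drunk}
For every sufficiently large $k$ and all sufficiently large $N$ there is a formula in $k$-CNF with $N$ variables, $O_k(N)$ clauses and exactly one solution, with the following property. For every $T\ge1$, any drunken algorithm with the rules (R1)--(R3) finishes within $T$ splittings with probability at most
$$2T\cdot2^{-(N-4s)}=T\cdot2^{-(1-O(\log^2k/k))N}.$$
The same bound holds with restarts from the input formula, if the runs have positive cutoffs that are fixed in advance and sum to at most $T$.
\end{thm}

\section{Further work}
Theorem~\ref{main} places the savings of GUC and Randomized GUC between $2^{-k}/k$ and $2^{-\gamma k}$. Our constant $\gamma$ is very small, and its best value is unknown. We also do not know whether savings this small persist under restarts.

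For drunken algorithms, it remains to decide whether the factor $\log^2k$ in Theorem~\ref{drunk} is needed. That theorem does not cover unrestricted clause learning, and it would be interesting to find satisfiable formulas that force such algorithms close to $2^N$ steps.

\end{document}
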